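# GRADIENT METHODS WITH OPTIMALLY STABLE QUADRATIC TERMINATION IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Liu, Sun and Yuan found a gradient method that minimizes a 3 dimensional quadratic in 5 steps. Exact termination of this kind says nothing about problems that are only nearly low dimensional. We construct a cyclic gradient method, with an integer parameter $T\ge1$, that terminates within $2n-1$ steps in every dimension $n$, and whose termination is stable. Let $r_s$ be the least gradient norm that a Krylov subspace method can reach in $s$ steps from the same initial point, and let $\kappa$ bound the condition number. For all $s$ simultaneously, the gradient norm of our method after $(T+1)s+o(s)$ steps is at most $(\kappa/T^4)^{s/T}e^{o(s)}r_s$. When $T^4\le\kappa-1$, no deterministic stepsize rule can replace $\kappa/T^4$ by a number below $(\kappa-1)/(e^2T^4)$. Consequently, the best factor by which a gradient method can match the iteration count of the conjugate residual method, on every problem and at every accuracy, is of exact order $\kappa^{1/4}$.

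## 1. Introduction

We study the strictly convex quadratic problem
$$
\min_{\mathbf x\in\mathbb R^n} f(\mathbf x)=\tfrac12\mathbf x^T\mathbf H\mathbf x+\mathbf b^T\mathbf x, \tag{1.1}
$$
where $\mathbf H$ is symmetric with spectrum in $[\mu,L]$, $0<\mu<L$. Put $\kappa=L/\mu$. A gradient method sets $\mathbf x_{k+1}=\mathbf x_k-\alpha_k\mathbf g_k$, where $\mathbf g_k=\nabla f(\mathbf x_k)$. Hence
$$
\mathbf g_k=P_k(\mathbf H)\mathbf g_0,\qquad P_k(x)=\prod_{j<k}(1-\alpha_jx). \tag{1.2}
$$
Arithmetic is exact throughout, and $\mathbf g_0\ne\mathbf 0$.

Many stepsizes have been designed from their behaviour in low dimension. The Barzilai–Borwein method [2] is superlinear for $n=2$, and the stepsize of Yuan [16] terminates in 3 steps for $n=2$. Huang, Dai and Liu [8] obtained termination for $n=3$. The NY stepsizes of Xie, Liu, Sun and Yuan [13] achieve it in 5 steps. Their cyclic algorithm terminates for $n=3$ after two cycles and one more step, and converges $R$-linearly for general $n$.

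The Yuan and NY stepsizes are inverse Ritz values. So are the stepsizes of Fletcher's limited memory steepest descent method [4], which terminates in $2n-1$ steps when the memory covers the whole space. Its $R$-linear convergence is proved in [3, 14]. Gu and Du [7] and Zhou, Gu and Yuan [17] choose among the Ritz values by estimating the corresponding gradient components.

Other results concern rates. Chebyshev stepsizes [15] and arcsine distributed stepsizes [10] attain or approach the worst-case rate of conjugate gradients. Gu [5, 6] proved doubly exponential convergence of certain cyclic methods for almost every initial point, when the cycle is long enough relative to $n$.

A termination property matters for a large problem only if it survives perturbation. The eigenvalues may form $s$ tight clusters, or $\mathbf g_0$ may lie close to an invariant subspace of dimension $s$, and $s$ is not known. All such situations are measured by
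$$
r_s=\min\{\|q(\mathbf H)\mathbf g_0\|:\ \deg q\le s,\ q(0)=1\}.
$$
This is the gradient norm after $s$ steps of the conjugate residual method [12]. It depends on the initial point as well as on the spectrum. It vanishes exactly when $s\ge d$, where $d\le n$ is the number of distinct eigenvalues whose eigenspaces are not orthogonal to $\mathbf g_0$.

By a *stepsize rule* we mean any deterministic way of choosing a real number $\alpha_k$ from $n,\mu,L,\mathbf x_0$ and the vectors $\mathbf g_j,\mathbf H\mathbf g_j$, $j\le k$. No continuity or memory bound is required. As usual, the stopping tolerance does not enter the stepsizes.

**Definition 1.1.** Let $T,B>0$. A stepsize rule has *$(T,B)$-stable termination* if there are integers $K(s)=(T+1)s+o(s)$ and numbers $A(s)=B^{s/T}e^{o(s)}$ such that
$$
\min_{k\le K(s)}\|\mathbf g_k\|\le A(s)\,r_s
$$
for every $s\ge1$, every dimension, every problem (1.1) and every initial point.

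The case $s=d$ is finite termination. To our knowledge, no earlier gradient method has been shown to satisfy such an estimate for all $s$. We prove the following.

1. For every integer $T\ge1$, Algorithm 3.1 terminates within $2d-1$ steps and has $(T,\kappa/T^4)$-stable termination (Theorem 3.1).
2. Stable termination is impossible for $T<1$. For $1\le T\le(\kappa-1)^{1/4}$ it requires $B\ge(\kappa-1)/(e^2T^4)$ (Theorem 4.1).
3. Up to an additive constant depending on $\kappa$, a suitable $T$ needs at most $\kappa^{1/4}+3$ times as many iterations as the conjugate residual method. No rule has a factor below $1+e^{-1/2}(\kappa-1)^{1/4}$ (Corollary 4.1).

Section 2 defines the stepsize and treats exact termination. Section 3 presents the cyclic method and proves its stability. Section 4 proves the lower bound, and Section 5 concludes.

## 2. A Stepsize with Termination in Every Dimension

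Suppose that the previous stepsizes are nonzero and $\mathbf g_k\neq\mathbf 0$. Then
$$
\mathcal K_k=\operatorname{span}\{\mathbf g_0,\dots,\mathbf g_k\}=\operatorname{span}\{\mathbf g_0,\mathbf H\mathbf g_0,\dots,\mathbf H^k\mathbf g_0\},
$$
and $\mathbf H\mathbf g_k\in\mathcal K_k$ if and only if $k\ge d-1$. The space $\mathcal K_k$ has an orthonormal basis of Ritz vectors. These satisfy $\mathbf H\mathbf v-\theta\mathbf v\perp\mathcal K_k$, with Ritz values $\theta\in[\mu,L]$. Let $(\theta_k,\mathbf v_k)$ be a Ritz pair that maximizes $|\mathbf v^T\mathbf g_k|$, with ties broken in favour of the larger Ritz value. The *dominant Ritz stepsize* is
$$
\alpha_k^{DR}=1/\theta_k .
$$
Selection by component size is in the spirit of [7, 17]. It can also be seen as a weighted form of the Leja points that Reichel [11] used in Richardson's iteration.

No old gradients need be stored. The numbers $\mathbf g_j^T\mathbf g_j$ and $\mathbf g_j^T\mathbf H\mathbf g_j$, $j\le k$, together with $\|\mathbf H\mathbf g_k\|^2$, give the moments $\mathbf g_0^T\mathbf H^i\mathbf g_0$, $i\le2k+2$, through a triangular system; compare [17]. These moments determine $\theta_k$ and decide whether $\mathbf H\mathbf g_k\in\mathcal K_k$.

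**Lemma 2.1.** For every real polynomial $p$ of degree at most $k+1$,
$$
|\mathbf v_k^T\mathbf g_0|\,|p(\theta_k)|\le\|p(\mathbf H)\mathbf g_0\|. \tag{2.1}
$$
Moreover,
$$
\|\mathbf g_k\|\le\sqrt{k+1}\,|\mathbf v_k^T\mathbf g_0|\,|P_k(\theta_k)|. \tag{2.2}
$$
In particular, $P_k(\theta_k)\ne0$.

*Proof.* For $i\le k$ we have $\mathbf H^i\mathbf g_0\in\mathcal K_k$, so $\mathbf v_k^T\mathbf H^{i+1}\mathbf g_0=\theta_k\mathbf v_k^T\mathbf H^i\mathbf g_0$. Hence $\mathbf v_k^Tp(\mathbf H)\mathbf g_0=p(\theta_k)\mathbf v_k^T\mathbf g_0$, which gives (2.1). The vector $\mathbf g_k$ has at most $k+1$ coordinates in the Ritz basis, and the largest in modulus is $P_k(\theta_k)\mathbf v_k^T\mathbf g_0$. This gives (2.2). $\square$

**Theorem 2.1.** If all stepsizes are nonzero and $\alpha_k=\alpha_k^{DR}$ for $k\ge d-1$, the method terminates within $2d-1$ steps.

*Proof.* For $k\ge d-1$ the Ritz values are the $d$ eigenvalues present in $\mathbf g_0$. By Lemma 2.1, each such step selects one that is not yet a zero of $P_k$. After at most $d$ such steps, all of them are zeros. $\square$

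For $d=3$, the steps from $k=2$ on use the NY stepsizes of [13], and we recover termination in 5 steps. The count $2n-1$ is that of Fletcher's method with full memory. We next show that it is optimal, using tridiagonal matrices as in classical oracle lower bounds [9].

A *Jacobi matrix* is a symmetric tridiagonal matrix with positive off-diagonal entries. Let $\mathbf J$ be one, of order $m\le n$, with spectrum in $(\mu,L)$. We attach to it the problem
$$
\mathbf H=\operatorname{Diag}(\mathbf J,\mu\mathbf I_{n-m}),\qquad \mathbf b=\mathbf e_1,\qquad \mathbf x_0=\mathbf 0 .
$$
The vectors $\mathbf e_1,\mathbf J\mathbf e_1,\dots,\mathbf J^{m-1}\mathbf e_1$ are independent, so $d=m$. For a given rule and dimension $n$, let $W_{\mathbf J}$ be the polynomial $P_{m-1}$ produced on this problem. Let $\chi_{\mathbf J}(x)=\det(\mathbf I-x\mathbf J^{-1})$.

**Lemma 2.2.** The first $m-1$ stepsizes do not change if the last diagonal entry of $\mathbf J$ is altered, or if $\mathbf J$ is extended to a larger Jacobi matrix of order at most $n$. An arbitrarily small change of that entry makes $W_{\mathbf J}$ and $\chi_{\mathbf J}$ coprime.

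*Proof.* For $k\le m-2$, the vector $\mathbf g_k$ is supported on the first $m-1$ coordinates. Neither operation changes the first $m-1$ columns of $\mathbf H$, so the first claim follows by induction on $k$.

Let $\mathbf J^-$ be the leading block of $\mathbf J$ of order $m-1$. Then
$$
\det(\mathbf J+t\mathbf e_m\mathbf e_m^T-z\mathbf I)=\det(\mathbf J-z\mathbf I)+t\det(\mathbf J^--z\mathbf I).
$$
By the three-term recurrence, the two determinants on the right have no common zero. So each zero of $W_{\mathbf J}$ is an eigenvalue for at most one $t$. $\square$

**Theorem 2.2.** For every stepsize rule and every $n$, some $n$ dimensional problem (1.1) needs at least $2n-1$ steps.

*Proof.* Take $m=n$ with $W_{\mathbf J}$ and $\chi_{\mathbf J}$ coprime. Termination requires $P_k$ to vanish at all $n$ eigenvalues, and the first $n-1$ factors vanish at none of them. $\square$

## 3. New Gradient Method

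### 3.1. The cyclic strategy

A long Ritz step taken too early is inaccurate and has to be repeated later. Meanwhile it may multiply unseen components of the gradient by almost $\kappa$. We therefore use Ritz steps in only a fraction $1/T$ of the iterations, and spend the others on damping this growth.

Let $\gamma_1\le\dots\le\gamma_{T^2-1}$ be the numbers
$$
\frac1{L\sin^2(i\pi/T^2)},\qquad i=1,\dots,T^2-1,
$$
in increasing order. A cycle consists of these $T^2-1$ *fixed steps*, followed by $T+1$ *Ritz steps*.

> **Algorithm 3.1.**
>
> **Input:** $\mathbf x_0$, an integer $T\ge1$, and the upper bound $L$ if $T>1$.
>
> For $k=0,1,\dots$, while $\mathbf g_k\ne\mathbf 0$:
>
> 1. Let $i=1+\operatorname{mod}(k,T(T+1))$.
> 2. If $i<T^2$ and $\mathbf H\mathbf g_k\notin\mathcal K_k$, let $\alpha_k=\gamma_i$. Otherwise let $\alpha_k=\alpha_k^{DR}$.
> 3. Let $\mathbf x_{k+1}=\mathbf x_k-\alpha_k\mathbf g_k$.

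Each iteration needs one product with $\mathbf H$. For $T=1$ every step is a Ritz step, and no spectral information is used. After termination we put $\mathbf g_k=\mathbf 0$.

**Lemma 3.1.** Let $U(x)=\prod_{i=1}^{T^2-1}(1-\gamma_ix)$. For $0<x\le L$,
$$
|U(x)|\le\frac{L}{T^4x},\qquad \prod_{i=1}^j|1-\gamma_ix|\le1\quad(0\le j\le T^2-1).
$$

*Proof.* Write $x=L\sin^2\vartheta$. The Fejér kernel $\big(\sin(T^2\vartheta)/(T^2\sin\vartheta)\big)^2$ is a polynomial in $x$ with the same degree, zeros and value at $0$ as $U$, so it equals $U$. This gives the first bound, and also $|U|\le1$.

Let $j\ge1$. If $\gamma_jx\le2$, each of the first $j$ factors has modulus at most $1$. Otherwise each remaining factor has modulus at least $1$, and the partial product is at most $|U(x)|\le1$. $\square$

### 3.2. Stable termination

Let $k_0<k_1<\cdots$ be the indices of the Ritz steps. Fix $N\ge1$ with $\mathbf g_{k_N}\ne\mathbf 0$. For $0\le j\le N$ put
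$$
z_j=\theta_{k_j},\qquad \omega_j=|\mathbf v_{k_j}^T\mathbf g_0|,\qquad G_j=\|\mathbf g_{k_j}\|,
$$
and let
$$
\tau=\sqrt{k_N+1},\qquad \Lambda=\ln(4\kappa\tau)>1 .
$$
The *nodes* $z_j\in[\mu,L]$ are distinct by Lemma 2.1.

For $l<N$ we have $P_{k_{l+1}}(x)=P_{k_l}(x)(1-x/z_l)U_l(x)$, where $U_l$ is $1$, $U$, or a partial product from Lemma 3.1. Choose a majorant $E_l$ of $|U_l|$ on $[\mu,L]$ as follows. The choice $E_l=1$ is always allowed, and $E_l(x)=L/(T^4x)$ is allowed if $U_l=U$. Put
$$
F_l(x)=|1-x/z_l|\,E_l(x),\qquad E(x)=\prod_{l<N}E_l(x).
$$
Apply (2.2) at step $k_j$. Using either $|P_{k_0}|\le1$ on $[\mu,L]$, or (2.1) with $p=P_{k_t}$, we obtain
$$
G_j\le\tau\omega_j\prod_{l<j}F_l(z_j),\qquad G_j\le\tau G_t\prod_{t\le l<j}F_l(z_j)\quad(t\le j). \tag{3.1}
$$

These inequalities evaluate the factors at a later node. The next lemma transfers them to an arbitrary earlier node. Its backward argument with two reference points is adapted from the work of Andrievskii and Nazarov [1] on Leja points. We carry it out in logarithmic coordinates, which lets it absorb the factors $1/x$. We also need a loss that does not depend on the least distance between nodes.

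**Lemma 3.2.** For each $i\in\{0,\dots,N\}$ there is an integer $S\in[0,N-1]$ with the following properties.

(i) $\displaystyle G_N\le e^{(S+2)\Lambda}\,\omega_iE(z_i)\prod_{l\le N,\ l\ne i}|1-z_i/z_l|$.

(ii) For every integer $t$ with $1\le t\le S/4$, there is an interval that contains at least $t$ nodes and all of whose points $y$ satisfy $|1-z_i/y|\le\kappa(4/5)^t$.

*Proof.* For $i=N$, take $S=0$ and use (3.1). Now let $i<N$, $\xi=z_i$, and $u_j=\frac12\ln(z_j/\xi)$ for $j>i$. These numbers are distinct and nonzero, and $|u_j|,|u_j-u_l|\le\frac12\ln\kappa$. For $i<l<j$,
$$
\ln\frac{F_l(z_j)}{F_l(\xi)}=\varphi_l(u_j),\qquad \varphi_l(u)=\pm u+\ln\left|\frac{\sinh(u-u_l)}{\sinh u_l}\right|,
$$
where the sign depends only on the choice of $E_l$. For $t\le j$ define
$$
\Phi_t(j)=\ln G_j-\sum_{t\le l<j}\ln F_l(z_j).
$$
By (3.1),
$$
\Phi_t(j)\le\Phi_t(t)+\ln\tau. \tag{3.2}
$$

*Step 1: reference points.* For $t=N,N-1,\dots,i+1$ we construct a probability distribution $\pi_t$ on $\{t,\dots,N\}$. It has either one atom, or two atoms at which $u_j$ has opposite signs. In the second case the weights are fixed by $\sum_j\pi_t(j)u_j=0$.

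Let $\pi_N$ be the point mass at $N$. Given $\pi_{l+1}$ with $l>i$, put
$$
c_l=\sum_j\pi_{l+1}(j)\varphi_l(u_j).
$$
If $c_l\le0$, let $\pi_l=\pi_{l+1}$. If $c_l>0$, call $l$ a *switch*: the index $l$ replaces the atom on the same side of $0$ as $u_l$, or is added if there is no such atom. Let $S\le N-1$ be the number of switches.

*Step 2: switches approach $\xi$ geometrically.* We claim that if $l$ replaces $j$, then
$$
|\sinh u_l|\le\tfrac45|\sinh u_j|. \tag{3.3}
$$
By symmetry, assume $a=u_j>0$ and $u=u_l>0$.

First suppose $u>a$. With one atom, $c_l\le0$ because $e^a\sinh(u-a)\le\sinh u$. With two atoms, $\varphi_l$ is concave between them, so $c_l\le\varphi_l(0)=0$. Thus a switch has $u<a$. Put
$$
\Gamma=\ln\frac{\sinh(a-u)}{\sinh u}+a\coth u .
$$
With one atom, $c_l\le\Gamma$. With atoms at $a$ and $-a'$, the linear terms cancel. The bound $\ln(\sinh(u+a')/\sinh u)\le a'\coth u$ then gives $c_l\le a'\Gamma/(a+a')$. In both cases $\Gamma>0$.

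The function $u\coth u-\ln\cosh u$ tends to $1$ as $u\downarrow0$, and its derivative is $(\tanh u-u)/\sinh^2u<0$. So it is at most $1$. With $y=(a-u)\coth u$, it follows that
$$
\Gamma\le\ln\big(\coth u\,\sinh(a-u)\big)+1+y\le\ln\sinh y+1+y .
$$
The right side is negative for $y\le1/4$. Hence $y>1/4$, and
$$
\frac{\sinh a}{\sinh u}=\cosh(a-u)+\coth u\,\sinh(a-u)\ge1+y>\frac54 .
$$
This proves (3.3).

If $1\le t\le S/4$, one side of $0$ has at least $2t$ switches. Those numbered $t+1,\dots,2t$ on that side satisfy $|\sinh u_l|\le\frac12\sqrt\kappa\,(4/5)^t$. Since
$$
|1-\xi/y|=2\sqrt{\xi/y}\,\big|\sinh\big(\tfrac12\ln(y/\xi)\big)\big|,
$$
the convex hull of their nodes satisfies (ii).

*Step 3: the cost of the switches.* Let $\sigma_t=\sum_j\pi_t(j)|u_j|$. For atoms at $a$ and $-a'$, this equals $2aa'/(a+a')$. At a switch we therefore have $\sigma_l\le2|u_l|$ and $\sigma_l\le2\sigma_{l+1}$.

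From $x\le\sinh x\le xe^x$ for $x\ge0$, we get $e^{\varphi_l(u_j)}\le\kappa|u_j-u_l|/|u_l|$. By Jensen's inequality, at a switch,
$$
e^{c_l}\le\kappa\Big(1+\frac{\sigma_{l+1}}{|u_l|}\Big)\le4\kappa\frac{\sigma_{l+1}}{\sigma_l}. \tag{3.4}
$$

Let $\Psi_t=\sum_j\pi_t(j)\Phi_t(j)$, so that $\Psi_N=\ln G_N$. By definition,
$$
\sum_j\pi_{l+1}(j)\Phi_l(j)=\Psi_{l+1}-\ln F_l(\xi)-c_l .
$$
Without a switch, the left side is $\Psi_l$. At a switch, the weight of a surviving atom does not increase, by Step 2. So mass moves only to $l$, and by (3.2) the left side is at most $\Psi_l+\ln\tau$. Summing over $l$ and using (3.4) gives
$$
\ln G_N\le\Psi_{i+1}+\sum_{i<l<N}\ln F_l(\xi)+S\Lambda+\ln\frac{|u_N|}{\sigma_{i+1}}. \tag{3.5}
$$

For $j>i$ we have $F_i(z_j)=2e^{\pm u_j}|\sinh u_j|E_i(\xi)\le2\kappa|u_j|E_i(\xi)$. Thus (3.2) with $t=i$ and Jensen's inequality yield
$$
\Psi_{i+1}\le\ln(\tau G_i)+\ln\big(2\kappa\sigma_{i+1}E_i(\xi)\big).
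$$
When this is inserted into (3.5), $\sigma_{i+1}$ cancels. Finally,
$$
2|u_N|\le\frac{|z_N-\xi|}{\mu}\le\kappa\,|1-\xi/z_N|,\qquad G_i\le\tau\omega_i\prod_{l<i}F_l(\xi).
$$
Since $\kappa^2\tau^2\le e^{2\Lambda}$, we obtain (i). $\square$

The number $S$ may be comparable to $N$. By (ii), this happens only at a node inside a very tight cluster, and about $\sqrt N$ extra zeros compensate for all such nodes at once.

**Lemma 3.3.** Let $p$ be a polynomial with $p(0)=1$, and let $M=\max_{i\le N}\omega_iE(z_i)|p(z_i)|$.

(i) If $\deg p\le N$, then $G_N\le(N+1)e^{(N+1)\Lambda}M$.

(ii) If $\deg p\le N-\sqrt{N+1}$, then $G_N\le\exp\big(52\sqrt{N+1}\,\Lambda^2\big)M$.

*Proof.* Let $\tilde p(0)=1$ and $\deg\tilde p\le N$. Lagrange interpolation, evaluated at $0$, gives
$$
1=\sum_{i=0}^N\frac{\tilde p(z_i)}{\prod_{l\ne i}(1-z_i/z_l)}.
$$
Some term has modulus at least $1/(N+1)$. For its index $i$, Lemma 3.2 gives
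$$
G_N\le(N+1)e^{(S+2)\Lambda}\omega_iE(z_i)|\tilde p(z_i)|. \tag{3.6}
$$
Taking $\tilde p=p$ proves (i).

For (ii), let $h=\lceil\sqrt{N+1}\,\rceil$. Sort the nodes by size, and let $Y$ consist of those in positions $h,2h,\dots$. Then $|Y|\le\sqrt{N+1}$, so we may take $\tilde p=p\psi$ with $\psi(x)=\prod_{y\in Y}(1-x/y)$. Every factor of $\psi(z_i)$ has modulus at most $\kappa$.

Let $r=\lfloor S/(4h)\rfloor$. An interval containing $rh$ nodes contains at least $r$ points of $Y$. Hence Lemma 3.2(ii) gives
$$
|\psi(z_i)|\le\kappa^{|Y|}(4/5)^{r^2h},
$$
which also holds for $r=0$. Since $S+2\le h(4r+5)$ and $\ln(5/4)>1/5$,
$$
e^{(S+2)\Lambda}|\psi(z_i)|\le\exp\big(|Y|\Lambda+h(5\Lambda+4r\Lambda-r^2/5)\big)\le\exp\big(|Y|\Lambda+25h\Lambda^2\big).
$$
Insert this into (3.6), and use $h\le2\sqrt{N+1}$ and $\ln(N+1)\le\sqrt{N+1}$. $\square$

**Theorem 3.1.** Algorithm 3.1 has the following properties on every problem (1.1).

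(a) It terminates within $2d-1$ steps.

(b) For $s\ge1$ let
$$
K=K(s)=T(T+1)\Big(\lfloor s/T\rfloor+\big\lceil\sqrt{s/T}\,\big\rceil+2\Big)-1 .
$$
Then
$$
\|\mathbf g_K\|\le\exp\Big(52\sqrt{K+1}\,\ln^2\big(4\kappa\sqrt{K+1}\big)\Big)\Big(\frac{\kappa}{T^4}\Big)^{\lfloor s/T\rfloor}r_s. \tag{3.7}
$$
In particular, the algorithm has $(T,\kappa/T^4)$-stable termination.

(c) If $T=1$, then also $\|\mathbf g_{2s-1}\|\le2s(32s)^s\kappa^{3s-1}r_s$ for every $s\ge1$.

*Proof.* (a) Every step with $k\ge d-1$ is a Ritz step, so Theorem 2.1 applies.

(b) Put $b=\lfloor s/T\rfloor$, $a=\lceil\sqrt{s/T}\,\rceil$ and $c=b+a+2$. Assume $\mathbf g_K\ne\mathbf 0$. Step $K$ is the last step of cycle $c$, so $K=k_N$ for some $N\ge1$. Let $q$ be a polynomial attaining $r_s$.

Since $K\ge2s-1$, part (a) gives $d>s$. Thus the test $\mathbf H\mathbf g_k\in\mathcal K_k$ fails for all $k<s$. The scheduled Ritz steps occupy the last fraction $1/T$ of each cycle, so at most $b$ of the first $s$ steps are Ritz steps. Hence $k_i\ge s$ for $i\ge b$, and (2.1) gives
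$$
\omega_i|q(z_i)|\le r_s\qquad(b\le i\le N). \tag{3.8}
$$

Call a cycle *complete* if all its $T^2-1$ fixed steps are taken. Let $b'$ be the smaller of $b$ and the number of complete cycles among cycles $2,\dots,c$. Each such cycle supplies a different index $l<N$ with $U_l=U$. We may therefore choose the majorants so that
$$
E(x)=\Big(\frac{L}{T^4x}\Big)^{b'} .
$$
If $b'<b$, then cycle $b'+2$ is incomplete, and all later cycles consist of Ritz steps only. There are $c-b'-2\ge b-b'$ of these. In either case,
$$
N+1\ge c(T+1)+(b-b')(T^2-1).
$$

Now take
$$
p(x)=q(x)\,U(x)^{b-b'}\prod_{l<b}(1-x/z_l).
$$
Using $T(b+1)>s$, and then $(a+1)^2\ge c$, we find
$$
N-\deg p\ge c(T+1)-1-s-b\ge(T+1)(a+1)\ge\sqrt{K+1}\ge\sqrt{N+1}.
$$
So Lemma 3.3(ii) applies. For $i<b$ we have $p(z_i)=0$. For $i\ge b$, combine (3.8), Lemma 3.1 and the bound $|1-z_i/z_l|\le z_i/\mu$:
$$
\omega_iE(z_i)|p(z_i)|\le r_s\Big(\frac{L}{T^4z_i}\Big)^b\Big(\frac{z_i}\mu\Big)^b=\Big(\frac\kappa{T^4}\Big)^br_s .
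$$
This proves (3.7). For fixed $T$ and $\kappa$ we have $K(s)=(T+1)s+O(\sqrt s)$, and the first factor in (3.7) is $e^{o(s)}$.

(c) Here $k_j=j$. Assume $\mathbf g_{2s-1}\ne\mathbf 0$, and take $N=2s-1$, $E=1$ and $p(x)=q(x)\prod_{l<s-1}(1-x/z_l)$. By (2.1), $\omega_i|q(z_i)|\le r_s$ for $i\ge s-1$. Hence $M\le\kappa^{s-1}r_s$, and Lemma 3.3(i) gives the claim. $\square$

For $s=3$, part (c) reads $\|\mathbf g_5\|\le C(\kappa)r_3$ in every dimension. Termination in 5 steps for $n=3$ is the special case $r_3=0$.

**Remark 3.1.** The method also keeps the $R$-linear convergence of the NY algorithm, with constants independent of $n$. In Lemma 3.3(ii), take $E=1$ and let $p$ be the normalized Chebyshev polynomial of $[\mu,L]$ of the largest admissible degree. Since $\omega_i\le\|\mathbf g_0\|$ and $k_N<TN+T^2$, this gives
$$
G_N\le e^{o(N)}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N\|\mathbf g_0\|.
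$$
By Lemma 3.1, $\|\mathbf g_k\|\le\kappa G_N$ until the next Ritz step.

## 4. Optimality of the Stability Estimate

Fix a stepsize rule with $(T,B)$-stable termination, and let $K(s)$ and $A(s)$ be as in Definition 1.1. By Theorem 2.2,
$$
K(m)\ge2m-1\qquad(m\ge1). \tag{4.1}
$$
We show that a nearly $m$ dimensional problem forces the rule to take $m$ new long steps. Repeating this at increasing values of $m$ accumulates long steps whose effect cannot be undone in the time allowed.

**Lemma 4.1.** Let $\mathbf J$ and $\mathbf J'$ be Jacobi matrices with spectra in $(\mu,L)$ and orders $m$ and $D+1$, where $D=K(m)-m$. Let $n\ge K(m)+1$, and suppose that $W_{\mathbf J}$ and $\chi_{\mathbf J}$ are coprime. Let $\mathbf J_\beta$ be the Jacobi matrix with diagonal blocks $\mathbf J,\mathbf J'$ and coupling entry $\beta>0$.

Then there is a polynomial $V$ such that
$$
V(0)=1,\qquad \deg V\le D,\qquad W_{\mathbf J}\mid V,\qquad \|V(\mathbf J')\mathbf e_1\|\le A(m).
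$$
Moreover, along a sequence $\beta\downarrow0$ there are indices $k(\beta)\le K(m)$ such that the polynomials $P_{k(\beta)}$ produced on $\mathbf J_\beta$ converge to $\chi_{\mathbf J}V$.

*Proof.* For small $\beta$, the spectrum of $\mathbf J_\beta$ lies in $(\mu,L)$. Pad vectors with zeros where necessary. Then $\mathbf J_\beta^j\mathbf e_1=\mathbf J^j\mathbf e_1$ for $j<m$. For $j=m$ the difference is $\beta\mathbf e_{m+1}$ times the product of the superdiagonal entries of $\mathbf J$. By the Cayley–Hamilton theorem,
$$
\chi_{\mathbf J}(\mathbf J_\beta)\mathbf e_1=c\beta\,\mathbf e_{m+1},
$$
where $c\ne0$ does not depend on $\beta$. Thus $r_m\le|c|\beta$, and some $k(\beta)\le K(m)$ satisfies $\|\mathbf g_{k(\beta)}\|\le A(m)|c|\beta$.

Write $P_{k(\beta)}=\chi_{\mathbf J}V_\beta+Q_\beta$ with $\deg Q_\beta<m$ and $\deg V_\beta\le D$. Then
$$
\big\|c\beta\,V_\beta(\mathbf J_\beta)\mathbf e_{m+1}+Q_\beta(\mathbf J)\mathbf e_1\big\|\le A(m)|c|\beta. \tag{4.2}
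$$
The expression $\|V\|_*=\|V(\mathbf J')\mathbf e_1\|$ is a norm on polynomials of degree at most $D$. The last $D+1$ coordinates in (4.2) therefore give $(1-O(\beta))\|V_\beta\|_*\le A(m)$. So $V_\beta$ is bounded, and a subsequence converges to some $V$ with $\|V\|_*\le A(m)$.

The first $m$ coordinates now give $Q_\beta(\mathbf J)\mathbf e_1=O(\beta)$, so $Q_\beta\to0$. Hence $P_{k(\beta)}\to\chi_{\mathbf J}V$ and $V(0)=1$. In particular, $k(\beta)\ge m$ for small $\beta$ in the subsequence. By Lemma 2.2, $W_{\mathbf J}$ then divides $P_{k(\beta)}$, and so it divides the limit. As it is coprime to $\chi_{\mathbf J}$, it divides $V$. $\square$

**Theorem 4.1.** If a stepsize rule has $(T,B)$-stable termination, then $T\ge1$. If moreover $T^4\le\kappa-1$, then
$$
B\ge\frac{\kappa-1}{e^2T^4}.
$$

*Proof.* The first claim follows from (4.1). For the second, put $\rho=(L-\mu)/T^4\ge\mu$. Fix $0<\eta<\mu$, and let $I=(\mu,\mu+\eta)\subset(\mu,L)$. Define
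$$
m_0=1,\qquad m_{i+1}=K(m_i)+1,\qquad b_i=m_0+\dots+m_{i-1}.
$$
By (4.1), $m_i\to\infty$. Since $m_{i+1}-m_i=(T+o(1))m_i$, we have $b_i/m_i\to1/T$. Fix $j\ge1$, and work in the single dimension $n=m_{j+1}$.

*Step 1: forcing long steps.* For $i=0,\dots,j$ we construct a Jacobi matrix $\mathbf J_i$ of order $m_i$ with three properties:

- its spectrum lies in $I$;
- $W_{\mathbf J_i}$ and $\chi_{\mathbf J_i}$ are coprime;
- $W_{\mathbf J_i}$ has at least $b_i$ zeros in $I$, counted with multiplicity.

For $i=0$, any number in $I$ will do. Given $\mathbf J_i$, apply Lemma 4.1 with a matrix $\mathbf J'$ whose spectrum lies in $I$. The limit $\chi_{\mathbf J_i}V$ has at least $m_i+b_i=b_{i+1}$ zeros in $I$. By Hurwitz's theorem, for small $\beta$ in the sequence, $P_{k(\beta)}$ has at least $b_{i+1}$ zeros in the open disc with diameter $I$. Its zeros are real, so these lie in $I$.

Fix such a $\beta$, small enough that $\mathbf J_\beta$ has spectrum in $I$. This matrix has order $m_{i+1}$, and $P_{k(\beta)}$ divides $W_{\mathbf J_\beta}=P_{K(m_i)}$. By Lemma 2.2, a small change of its last diagonal entry gives $\mathbf J_{i+1}$.

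*Step 2: adding an unseen part.* Write $m=m_j$, $b=b_j$ and $D=K(m)-m$. Apply Lemma 4.1 to $\mathbf J_j$. This time let $\mathbf J'$ be the Jacobi matrix of order $D+1$ of the orthonormal Chebyshev polynomials on $[\mu,L]$. Then $\|V(\mathbf J')\mathbf e_1\|$ is the $L^2$ norm of $V$ for the arcsine probability measure. Expanding $V$ in these polynomials and using the Cauchy–Schwarz inequality gives
$$
\max_{[\mu,L]}|V|\le\sqrt{2D+1}\,A(m).
$$
Also $V(0)=1$, and $V$ has zeros $y_1,\dots,y_b\in I$.

We use Bernstein's growth inequality. If a polynomial of degree at most $D$ is bounded by $1$ on $[-1,1]$, then it is bounded by $e^{Dt}$ on and inside the ellipse with foci $\pm1$ and major semiaxis $\cosh t$.

The affine map of $[\mu,L]$ onto $[-1,1]$ sends the circle $|z-\mu|=\rho$ to the circle of radius $2/T^4$ about $-1$. Since $1+2/T^4\le\cosh(2/T^2)$, we get
$$
|V(z)|\le e^{2D/T^2}\sqrt{2D+1}\,A(m)\qquad(|z-\mu|=\rho).
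$$
The closed disc $|z-\mu|\le\rho$ contains $0$. The maximum principle for the polynomial $V(z)/\prod_{l=1}^b(z-y_l)$ therefore gives
$$
\frac1{(\mu+\eta)^b}\le\frac{e^{2D/T^2}\sqrt{2D+1}\,A(m)}{(\rho-\eta)^b}.
$$
Let $j\to\infty$. Then $b/m\to1/T$, $D/m\to T$ and $A(m)^{T/m}\to B$. Hence
$$
B\ge e^{-2}\,\frac{\rho-\eta}{\mu+\eta}.
$$
Letting $\eta\downarrow0$ completes the proof. $\square$

We can now compare iteration counts. For $0<\epsilon<1$, let $k_\epsilon$ be the first $k$ with $\|\mathbf g_k\|\le\epsilon\|\mathbf g_0\|$. Let $s_\epsilon$ be the first $s$ with $r_s\le\epsilon\|\mathbf g_0\|$.

**Corollary 4.1.**

(a) With $T=\lfloor\kappa^{1/4}\rfloor+1$, Algorithm 3.1 satisfies
$$
k_\epsilon\le(\kappa^{1/4}+3)\,s_\epsilon+C(\kappa)
$$
for every problem (1.1), every initial point and every $\epsilon$. The constant $C(\kappa)$ depends only on $\kappa$.

(b) Suppose a stepsize rule satisfies $k_\epsilon\le Rs_\epsilon+C$ in the same generality, with $R$ and $C$ depending only on $\mu$ and $L$. Then
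$$
R\ge1+e^{-1/2}(\kappa-1)^{1/4}.
$$

*Proof.* (a) Here $\kappa/T^4<1$. So there is $s_0=s_0(\kappa)$ such that, for $s\ge s_0$, the coefficient of $r_s$ in (3.7) is at most $1$ and $K(s)\le(T+2)s$. Apply (3.7) with $s=\max\{s_\epsilon,s_0\}$.

(b) Letting $\epsilon$ decrease to $r_s/\|\mathbf g_0\|$ shows that $\min_{k\le Rs+C}\|\mathbf g_k\|\le r_s$. Hence $R\ge2$ by Theorem 2.2, and the rule has $(R-1,1)$-stable termination. Either $(R-1)^4>\kappa-1$, or Theorem 4.1 gives $(R-1)^4\ge(\kappa-1)/e^2$. $\square$

**Remark 4.1.** The lower bound comes from serving all $s$ with one sequence of stepsizes. If $L$ and a single target $s\le d$ are given in advance, one can take $s-1$ steps of length $1/L$, compute the polynomial attaining $r_s$, and use its inverse zeros as stepsizes. This gives $\|\mathbf g_{2s-1}\|\le r_s$ for that one value of $s$.

## 5. Conclusion

The 3 dimensional termination of [13] extends to a stable termination property that holds in all dimensions at once. Algorithm 3.1 terminates in the optimal number of steps. On nearly low dimensional problems, its stability constant $\kappa/T^4$ is optimal within the factor $e^2\kappa/(\kappa-1)$ whenever $T^4\le\kappa-1$. This identifies $\kappa^{1/4}$ as the order of the best factor by which a deterministic gradient method can follow the conjugate residual method on each individual problem.

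The optimality statements are asymptotic in $s$, and we have not tried to minimize the lower order terms. The analysis covers quadratic functions in exact arithmetic, and no numerical tests are reported. Recovering Ritz values from moments can be ill conditioned, so a finite precision implementation needs separate study, as does the nonquadratic case.
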